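\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bq}{\bar q}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Gaussian approximation of log-concave marginals]{Gaussian approximation of moments and tails of marginals of log-concave vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be an isotropic log-concave vector in $\R^n$ and let $\theta$ be a unit vector. We couple $\langle\theta,X\rangle$ with a standard Gaussian variable $g$ so that $|\langle\theta,X\rangle-g|\leq\delta(1+g^2)$. If $X$ is unconditional, one can take $\delta=C\|\theta\|_\infty$ for every $\theta$. For arbitrary $X$ one can take $\delta=C/\sqrt n$ for some $\theta$, and $\delta=C\log n/\sqrt n$ for most $\theta$. This extends a moment inequality of Lata\l a and Lis to dependent variables. In particular, every isotropic log-concave vector has a marginal whose $L_p$-norms are asymptotically Gaussian in the optimal range $p=o(n)$.
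\end{abstract}

\maketitle

\section{Introduction}

Lata\l a \cite{L09} proved for $p\geq3$, and Lis \cite{Lis} for $2\leq p<3$, that if $X_1,\ldots,X_n$ are independent symmetric variables with variance one and logarithmically concave tails, then
\begin{equation}\label{eq:LL}
\Big|\,\Big\|\sum_{i=1}^n a_iX_i\Big\|_p-\gamma_p|a|\,\Big|\leq p\|a\|_\infty .
\end{equation}
Here $\gamma_p$ is the $L_p$-norm of a standard Gaussian variable $g$. For equal coefficients this says that the norms of the sum are asymptotically Gaussian as long as $p=o(n)$.

The central limit theorem for convex sets \cite{K07} suggests that independence can be replaced by log-concavity of the vector $X=(X_1,\ldots,X_n)$. For unconditional isotropic log-concave vectors, Lata\l a \cite{L12} obtained \eqref{eq:LL} with an error of order $p^{5/2}\|a\|_\infty$, which left open whether the error is linear in $p$. Without unconditionality, the tails of most marginals are known to be asymptotically Gaussian up to a small power of $n$ \cite{So,EK08}, and their $L_p$-norms are comparable with $\gamma_p$ for $p\leq c\sqrt n$ \cite{Pa}. These results rest on concentration of $|X|$, and already for independent exponential variables $\||X|\|_p$ is much larger than $\sqrt n$ when $p\gg\sqrt n$. For larger $p$, E.~Milman \cite{Mi} estimated the average over directions of the $L_p$-norm up to logarithmic factors. Recently Letwin and Mikulincer \cite{LeMi} found, for every convex body, directions in which the $L_p$-norms with $p\leq n$ are Gaussian up to universal factors.

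In this paper we obtain estimates with leading constant one in the whole range. For an isotropic log-concave vector $X$ in $\R^n$ and a unit vector $\theta$, let $\Delta(\theta)$ be the least $\delta$ such that
\begin{equation}\label{eq:coupling}
|\langle\theta,X\rangle-g|\leq\delta(1+g^2)\quad\text{almost surely}
\end{equation}
under the increasing coupling of $\langle\theta,X\rangle$ and $g$. For sums of independent variables, inequalities of this form go back to Koml\'os, Major and Tusn\'ady \cite{KMT}. We prove that
\begin{itemize}
\item if $X$ is unconditional, then $\Delta(\theta)\leq C\|\theta\|_\infty$ for all $\theta$ (Theorem~\ref{thm:unc});
\item for every $X$ there is $\theta$ with $\Delta(\theta)\leq C/\sqrt n$ (Theorem~\ref{thm:exist});
\item for every $X$ and $n\geq2$, $\Delta(\theta)\leq C\log n/\sqrt n$ outside a set of directions of measure at most $n^{-10}$ (Theorem~\ref{thm:most}).
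\end{itemize}
The first two bounds are of optimal order, and the third is optimal up to a factor $\sqrt{\log n}$. From \eqref{eq:coupling} one gets
\[
\big|\|\langle\theta,X\rangle\|_p-\gamma_p\big|\leq2p\delta
\quad\text{and}\quad
\Big|\log\frac{\Prob(\langle\theta,X\rangle>t)}{\Prob(g>t)}\Big|\leq C\delta(1+t^3)
\]
for all $p\geq1$ and all $t\geq0$ with $\delta(1+t)\leq c$. Thus \eqref{eq:LL} holds, with $Cp$ in place of $p$, for all unconditional isotropic log-concave vectors. Moreover, every isotropic log-concave vector has a marginal which satisfies a Cram\'er-type estimate up to $t=c\sqrt n$. The results are of interest for large $p$ and $t$. For bounded $t$, better rates can be found in \cite{K09,BCG,K26}.

The main tool is Lemma~\ref{lem:main}. It says that the quantiles of $\langle y,X\rangle+\sigma g$ almost solve a heat equation in $y$, once a subspace of small dimension is removed. We derive it from the thin-shell theorem of Klartag and Lehec \cite{KL}, by means of a computation which goes back to Eldan and Klartag \cite{EK11}. We then move $y$ while avoiding this subspace, in the manner of the constrained walks of Bansal \cite{Ba} and of Lovett and Meka \cite{LoMe}. The removal of about $p$ dimensions plays the role of the removal of the largest summands in \cite{L09,Lis}.

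In what follows $X$ is always an isotropic log-concave vector in $\R^n$, that is, it has a log-concave density, mean zero and identity covariance. It is called unconditional if its law is invariant under changes of signs of the coordinates. Except in \eqref{eq:coupling}, $g$ is independent of $X$. Its density and distribution function are $\varphi$ and $\Phi$. We write $|\cdot|$ for the Euclidean norm, $P_E$ for the orthogonal projection onto a subspace $E$, and $A_E$ for the operator $P_EAP_E$ acting on $E$. For $q\in\R$ we put $\bq=\sqrt{1+q^2}$. The letters $c,C$ denote positive universal constants which may change from line to line.

\section{Quantiles of marginals}

We will use two standard facts about a log-concave real variable $T$ with density $f$ and distribution function $G$. First (see \cite{B96,B99}),
\begin{equation}\label{eq:density}
f\circ G^{-1}\text{ is concave on }(0,1),\qquad c\min(G,1-G)\leq f\sqrt{\Var T}\leq1 .
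\end{equation}
Second (see \cite{LS}),
\begin{equation}\label{eq:dilation}
\Prob(|T|>st)\leq\Prob(|T|>t)^{s/2}\quad\text{for }s\geq1,\ t>0 .
\end{equation}
In particular $\|T\|_p\leq Cp\|T\|_1$ for $p\geq1$.

For $y\in\R^n$, $\sigma\geq0$ and $q\in\R$, let $h_q(y,\sigma)$ be the quantile of order $\Phi(q)$ of $\langle y,X\rangle+\sigma g$, and let $h_q(y)=h_q(y,0)$. This quantile is unique. It is nondecreasing in $q$, it is continuous and positively homogeneous in $(y,\sigma)$, and $h_q(0,1)=q$. The variable $h_g(y)$ has the same law as $\langle y,X\rangle$, and
\[
\Delta(\theta)=\sup_{q\in\R}\frac{|h_q(\theta)-q|}{\bq^2}.
\]

\begin{lem}\label{lem:conseq}
If $|h_q(y)-q|\leq\delta\bq^2$ for all $q$, then
\begin{align*}
\big|\|\langle y,X\rangle\|_p-\gamma_p\big|&\leq2p\delta&&\text{for }p\geq1,\\
\Big|\log\frac{\Prob(\langle y,X\rangle>t)}{\Phi(-t)}\Big|&\leq C\delta(1+t^3)&&\text{for }t\geq0\text{ with }\delta(1+t)\leq c.
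\end{align*}
\end{lem}
\begin{proof}
We have $\|h_g(y)-g\|_p\leq\delta(1+\gamma_{2p}^2)\leq2p\delta$, which gives the first bound. For the second, put $\eta=2\delta(1+t^2)$. If $c$ is small, then $1+(t\pm\eta)^2\leq2(1+t^2)$, and so $h_{t-\eta}(y)\leq t\leq h_{t+\eta}(y)$. Hence the probability lies between $\Phi(-t-\eta)$ and $\Phi(-t+\eta)$. It remains to note that $(\log\Phi)'(s)\leq C(1+|s|)$.
\end{proof}

The next two lemmas allow us to consider only finitely many levels $q$.

\begin{lem}\label{lem:onelevel}
Let $r\geq2$ and $|h_{r}(y)|,|h_{-r}(y)|\leq t$. Then $\|\langle y,X\rangle\|_p\leq t(1+4p/r^2)$ for $p\geq1$, and $|h_q(y)|\leq4tq^2/r^2$ for $|q|\geq r$.
\end{lem}
\begin{proof}
Since $2\Phi(-r)\leq e^{-r^2/2}$, inequality \eqref{eq:dilation} gives $\Prob(|\langle y,X\rangle|>st)\leq e^{-r^2s/4}$ for $s\geq1$. The first claim follows by comparison with an exponential variable. For the second, take $s=4q^2/r^2$ and use that $e^{-q^2}<\Phi(-|q|)$ for $|q|\geq2$.
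\end{proof}

For an integer $N\geq2$ let
\[
\Lambda_N=\{\pm j/N:0\leq j\leq N\}\cup\{\pm N/j:1\leq j\leq N\}.
\]
This set has at most $4N+1$ elements, and $\sum_{q\in\Lambda_N}\bq^2\leq7N^2$.

\begin{lem}\label{lem:grid}
Let $K\geq1$. If $|h_q(y)-q|\leq K\bq^2/N$ for all $q\in\Lambda_N$, then $|h_q(y)-q|\leq CK\bq^2/N$ for all $q\in\R$.
\end{lem}
\begin{proof}
If $q$ lies between consecutive points $q_1<q_2$ of $\Lambda_N$, then $q_2-q_1\leq2\bq^2/N$ and $\bq_1,\bq_2\leq2\bq$. So for $|q|\leq N$ the claim follows by monotonicity. Moreover $|h_{\pm N}(y)|\leq3KN$. Thus for $|q|\geq N$ Lemma~\ref{lem:onelevel} gives $|h_q(y)|\leq12Kq^2/N$, while $|q|\leq q^2/N$.
\end{proof}

For $\sigma>0$, the quantile $h=h_q(y,\sigma)$ is determined by the equation
\[
\E\,\Phi(u)=\Phi(q),\qquad\text{where }u=\frac{h-\langle y,X\rangle}{\sigma},
\]
and so it is smooth in $(y,\sigma)$. Let $\E_*$ denote expectation with respect to the probability measure $\varphi(u)\,d\Prob/\E\varphi(u)$. Under this measure $X$ is log-concave, and $(X,u)$ has the conditional law of $(X,g)$ given $\langle y,X\rangle+\sigma g=h$. Differentiating the equation, and using $\varphi'(u)=-u\varphi(u)$, we get
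\begin{equation}\label{eq:derivatives}
\nabla h=\E_*X=:b,\qquad\partial_\sigma h=\E_*u,\qquad\nabla^2h=\sigma^{-1}\E_*\big[u\,(X-b)\otimes(X-b)\big].
\end{equation}
Here and below $\nabla$ acts on the variable $y$.

\begin{lem}\label{lem:lip}
For $y,y'\in\R^n$, $\sigma,\sigma'\geq0$ and $p=\bq^2$,
\[
|h_q(y,\sigma)-h_q(y',\sigma')|\leq C\big\|\langle y-y',X\rangle+(\sigma-\sigma')g\big\|_p .
\]
In particular $|\partial_\sigma h_q|\leq C\bq$, and $\Delta(\theta)\leq C$ for every unit vector $\theta$.
\end{lem}
\begin{proof}
By continuity we may assume that $\sigma,\sigma'>0$. Put $T=\langle y-y',X\rangle+(\sigma-\sigma')g$. Fix a point $(\tilde y,\tilde\sigma)$ of the segment joining $(y',\sigma')$ and $(y,\sigma)$, and let $Z=\langle\tilde y,X\rangle+\tilde\sigma g$ and $h=h_q(\tilde y,\tilde\sigma)$. By \eqref{eq:derivatives}, the derivative of $h_q$ along the segment equals $\E(T\mid Z=h)$, so it is enough to bound this quantity.

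Let $\alpha=\Phi(-|q|)\geq e^{-2p}$ and $t=e^4\|T\|_p$. Then $\Prob(|T|>t)\leq e^{-4p}<\alpha/4$. Consider the two intervals with endpoint $h$ which $Z$ hits with probability $\alpha/2$ each. Each of them contains a point $s$ with $\Prob(|T|\leq t\mid Z=s)\geq1/2$. By the concavity in \eqref{eq:density}, the density $f$ of $Z$ is at least $f(h)/2$ on both intervals.

The vector $(X,Z)$ has a log-concave density and $T$ is a linear function of it. By Pr\'ekopa's theorem, the function $s\mapsto f(s)\Prob(|T|\leq t\mid Z=s)$ is therefore log-concave. It is at least $f(h)/4$ at a point on each side of $h$, and hence
\[
\Prob(|T|\leq t\mid Z=h)\geq1/4 .
\]
The conditional law of $T$ is log-concave, so by \eqref{eq:density} its standard deviation is at most $8t$. Chebyshev's inequality now gives $|\E(T\mid Z=h)|\leq17t$.
\end{proof}

\section{Second derivatives of quantiles}

The thin-shell theorem \cite{KL} states that every isotropic log-concave vector $Y$ in $\R^k$ satisfies
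\begin{equation}\label{eq:thin}
\Var|Y|^2\leq Ck .
\end{equation}
It follows that, for every positive semidefinite matrix $D$,
\begin{equation}\label{eq:thin2}
\Var\langle DY,Y\rangle\leq C\|D\|_{\mathrm{op}}\tr D .
\end{equation}
Indeed, $\langle DY,Y\rangle=\int_0^{\|D\|_{\mathrm{op}}}|\Pi_sY|^2\,ds$, where $\Pi_s$ is the spectral projection of $D$ corresponding to $(s,\infty)$. Its rank is at most $\tr D/s$, so it suffices to apply \eqref{eq:thin} to $\Pi_sY$ and to use the triangle inequality in $L_2$.

For linear $U$, the computation in the next lemma appears in \cite{EK11}.

\begin{lem}\label{lem:det}
Let $U\geq0$ be a convex quadratic polynomial and $\psi(s)=\log\E e^{-sU(X)}$. Let $A(s)$ be the covariance matrix of $X$ under the measure $e^{-sU(X)-\psi(s)}d\Prob$. Then for every subspace $E$ and every $s_1\geq1$,
\[
|\log\det A(s_1)_E|\leq C\sqrt{\dim E}\,\Big(\sqrt{\E U(X)}+\sqrt{|\psi(s_1)|\log s_1}\Big).
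\]
\end{lem}
\begin{proof}
Let the index $s$ refer to the tilted measure, under which $X$ is log-concave. The vector $Y_s=A(s)_E^{-1/2}P_E(X-\E_sX)$ is then isotropic and log-concave in $E$. By \eqref{eq:thin},
\[
\Big|\frac{d}{ds}\log\det A(s)_E\Big|=\big|\Cov_s\big(|Y_s|^2,U(X)\big)\big|\leq C\sqrt{\dim E}\sqrt{\psi''(s)} .
\]
We integrate this, starting from $A(0)=I$. Since $\psi(0)=0$ and $\psi'\leq0$, the Cauchy--Schwarz inequality gives
\[
\Big(\int_0^1\sqrt{\psi''}\Big)^2\leq\psi'(1)-\psi'(0)\leq\E U(X)
\]
and
\[
\Big(\int_1^{s_1}\sqrt{\psi''}\Big)^2\leq\log s_1\int_0^{s_1}s\psi''(s)\,ds\leq|\psi(s_1)|\log s_1 .\qedhere
\]
\end{proof}

Everything that follows is based on an estimate for the symmetric matrix
\[
M_q(y,\sigma)=\nabla^2h_q(y,\sigma)-\sigma^{-1}\partial_\sigma h_q(y,\sigma)\,I .
\]
If $X$ is Gaussian, then $h_q=q\sqrt{|y|^2+\sigma^2}$ and $M_q$ vanishes on $y^\perp$.

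\begin{lem}\label{lem:main}
Let $R\geq1$, $0<\sigma\leq1$, $|y|\leq R$ and $|h_q(y,\sigma)|\leq R\bq$. There is a subspace $F=F_q(y,\sigma)$ of codimension at most $C_R\bq^2$, orthogonal to $y$ and to $\nabla h_q(y,\sigma)$, such that for every subspace $E\subseteq F$,
\[
|\tr(P_EM_q(y,\sigma))|\leq C_R\,\sigma^{-11/10}\big(1+\bq\,|\partial_\sigma h_q(y,\sigma)|\big)\sqrt{\dim E}.
\]
Here $C_R\geq1$ depends only on $R$, and $F$ is a Borel function of $(y,\sigma)$.
\end{lem}
\begin{proof}
In this proof constants may depend on $R$. Put $h=h_q(y,\sigma)$ and $\ell=\log(e/\sigma)$, and let $A$ be the covariance matrix of $X$ with respect to $\E_*$. We apply Lemma~\ref{lem:det} with $U(x)=(h-\langle y,x\rangle)^2/2$ and $s_1=\sigma^{-2}$, so that $A(s_1)=A$. We have $\E U(X)\leq R^2\bq^2$. If $f$ is the density of $\langle y,X\rangle+\sigma g$, then by \eqref{eq:density},
\[
1\geq e^{\psi(s_1)}=\sqrt{2\pi}\,\sigma f(h)\geq c\,\sigma\,\Phi(-|q|),
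\]
so $|\psi(s_1)|\leq C\bq^2\ell$. Therefore
\begin{equation}\label{eq:rigid}
|\log\det A_{E'}|\leq C\bq\,\ell\sqrt{\dim E'}\quad\text{for every subspace }E'.
\end{equation}

Let $\kappa=e^{\ell/20}$. If $A$ has $j$ eigenvalues larger than $\kappa$, then \eqref{eq:rigid}, applied to the span of their eigenvectors, gives $j\ell/20\leq C\bq\ell\sqrt j$. Thus $j\leq C\bq^2$. We define $F$ as the orthogonal complement of these eigenvectors, of $y$ and of $b=\nabla h_q(y,\sigma)$.

Let $E\subseteq F$ have dimension $k$. The eigenvalues $\lambda_1,\ldots,\lambda_k$ of $A_E$ lie in $(0,\kappa]$. We apply \eqref{eq:rigid} to the span of the eigenvectors of $A_E$ with $\lambda_i\geq1$, and to the span of the remaining ones. This gives
\[
|\tr A_E-k|\leq\kappa\sum_{i=1}^k|\log\lambda_i|\leq C\kappa\,\bq\,\ell\sqrt k .
\]
Moreover, $\Var_*|P_E(X-b)|^2\leq C\kappa^2k$ by \eqref{eq:thin2}. The law of $u$ with respect to $\E_*$ is a log-concave measure multiplied by $\varphi$, so $\Var_*u\leq1$ by the Brascamp--Lieb inequality \cite{BL}. By \eqref{eq:derivatives},
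\begin{align*}
\sigma|\tr(P_EM_q)|&=\big|\Cov_*\big(u,|P_E(X-b)|^2\big)+(\tr A_E-k)\,\partial_\sigma h_q\big|\\
&\leq C\kappa\ell\,\big(1+\bq\,|\partial_\sigma h_q|\big)\sqrt k .
\end{align*}
Since $\kappa\ell\leq C\sigma^{-1/10}$, the lemma follows.
\end{proof}

\section{Gaussian approximation for unconditional vectors}

In this section $X$ is unconditional. By the comparison with exponential variables due to Bobkov and Nazarov \cite{BN} (see also \cite{L12}),
\begin{equation}\label{eq:BN}
\|\langle z,X\rangle\|_p\leq C\big(\sqrt p\,|z|+p\|z\|_\infty\big)\quad\text{for }z\in\R^n,\ p\geq1 .
\end{equation}
We fix a unit vector $a$ and put $\delta=\|a\|_\infty$. Since $\Delta(a)\leq C$ in any case, we may and do assume that $\delta$ is smaller than a suitable universal constant. Low levels can be treated by conditioning.

\begin{lem}\label{lem:low}
If $0\leq q\leq\delta^{-1/20}$, then $|h_q(a)-q|\leq C\delta\bq^2$.
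\end{lem}
\begin{proof}
Put $S=\langle a,X\rangle$, $V=\sum a_i^2X_i^2$ and $W=|V-1|+\sum|a_iX_i|^3$. By \eqref{eq:thin2}, $\|V-1\|_2\leq C\delta$. A quadratic polynomial $\pi$ of a log-concave vector satisfies $\|\pi\|_r\leq Cr^2\|\pi\|_2$ for $r\geq2$ (see \cite{CW}). Also $\|X_i\|_{3r}\leq Cr$. Hence $\|W\|_r\leq Cr^3\delta$, and
\[
\Prob(W>\delta^{1/2})\leq\exp(-c\delta^{-1/6})\leq\delta\,\Phi(-t)\quad\text{for }0\leq t\leq2\delta^{-1/20}.
\]

The Cram\'er-type theorem of Jing, Shao and Wang \cite{JSW}, applied to independent signs $\varepsilon_i$, says that for a unit vector $\beta$ and $L=\sum|\beta_i|^3$,
\[
\Big|\frac{\Prob(\sum\beta_i\varepsilon_i\geq x)}{\Phi(-x)}-1\Big|\leq C(1+x)^3L\quad\text{for }0\leq x\leq L^{-1/3}.
\]
Given $(|X_i|)_{i\leq n}$, the signs of the $X_i$ are independent and symmetric. On the event $\{W\leq\delta^{1/2}\}$ the quantity $(1+t)^3W$ is small, and we use the theorem with $x=t/\sqrt V$. It shows that the conditional probability of $\{S\geq t\}$ is $\Phi(-t)(1+O((1+t)^3W))$. Taking expectations, we obtain
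\begin{equation}\label{eq:low}
|\log\Prob(S\geq t)-\log\Phi(-t)|\leq C\delta(1+t)^3\quad\text{for }0\leq t\leq2\delta^{-1/20}.
\end{equation}

In particular, $h=h_q(a)$ lies in $[0,2\delta^{-1/20}]$. For $t=h$, the left-hand side of \eqref{eq:low} is $|\log\Phi(-q)-\log\Phi(-h)|\geq c|h-q|(1+h)$. So $|h-q|\leq C\delta(1+h)^2\leq1$, and the claim follows.
\end{proof}

\begin{lem}\label{lem:apriori}
Let $\|y\|_\infty\leq\delta$, $\sigma>0$, $|y|^2+\sigma^2=1$ and $0\leq q\leq c/\delta$. Then $0\leq h_q(y,\sigma)\leq R\bq$ and $|\partial_\sigma h_q(y,\sigma)|\leq C\sigma\bq$, where $R\geq1$ is a universal constant.
\end{lem}
\begin{proof}
Let $Z=\langle y,X\rangle+\sigma g$, let $f$ be its density and let $h=h_q(y,\sigma)$. We have
\[
c\sqrt p\leq\|Z\|_p\leq C\sqrt p\quad\text{for }2\leq p\leq c\delta^{-2}.
\]
The upper bound comes from \eqref{eq:BN}. By Jensen's inequality, $\|Z\|_p$ is at least $\sigma\gamma_p$ and at least $\|\sum y_i\varepsilon_i\E|X_i|\|_p$, so the lower bound follows from \eqref{eq:LL} for independent signs. Now Lemma~\ref{lem:lip} and symmetry give $0\leq h\leq R\bq$.

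By the Paley--Zygmund inequality, $\Prob(|Z|\geq\|Z\|_p/2)\geq e^{-Cp}$ for $2\leq p\leq c\delta^{-2}$. Taking for $p$ a large multiple of $\bq^2$ and using \eqref{eq:density}, we get $f(2R\bq)\geq e^{-C\bq^2}$. Since $f$ is even, log-concave and bounded by $1$,
\[
0\leq-\frac{f'(h)}{f(h)}\leq\frac{\log f(h)-\log f(2R\bq)}{2R\bq-h}\leq C\bq .
\]
Finally, $\partial_\sigma h_q=\E_*u=-\sigma f'(h)/f(h)$.
\end{proof}

\begin{thm}\label{thm:unc}
If $X$ is an unconditional isotropic log-concave vector, then $\Delta(a)\leq C\|a\|_\infty$ for every unit vector $a$.
\end{thm}
\begin{proof}
By symmetry and Lemmas~\ref{lem:grid} and~\ref{lem:low}, it is enough to show that $|h_q(a)-q|\leq C\delta\bq^2$ for $\delta^{-1/20}\leq q\leq c/\delta$. Fix such a $q$. Let $m=C_R\bq^2$, with $R$ from Lemma~\ref{lem:apriori} and $C_R$ from Lemma~\ref{lem:main}, and let $\sigma_0=\delta\sqrt{2m}$. If $c$ is small, then $\delta\leq\sigma_0<1$. For $y$ in the box $K=\prod_i[-|a_i|,|a_i|]$ put
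\[
\sigma(y)=\sqrt{1-|y|^2}=\Big(\sum_i(a_i^2-y_i^2)\Big)^{1/2},\qquad H(y)=h_q(y,\sigma(y)).
\]

Let $y\in K$ and $\sigma=\sigma(y)>\sigma_0$. At least $\sigma^2/\delta^2$ indices $i$ satisfy $|y_i|<|a_i|$. The vectors of $F_q(y,\sigma)$ supported on these indices form a subspace $E$ of dimension at least $\sigma^2/\delta^2-m\geq\sigma^2/(2\delta^2)$. The form $\langle M_qv,v\rangle$ attains its mean value $\tr(P_EM_q)/\dim E$ at some unit vector $v\in E$. For this vector, Lemmas~\ref{lem:main} and~\ref{lem:apriori} give
\begin{equation}\label{eq:w}
|\langle M_q(y,\sigma)v,v\rangle|<w(\sigma):=C_1\delta\,\sigma^{-21/10}(1+\sigma\bq^2),
\end{equation}
where $C_1$ is a universal constant. Put $\Omega(\sigma)=\int_\sigma^1sw(s)\,ds$. Since $v$ is orthogonal to $y$ and to $\nabla h_q$, as $\epsilon\to0$ we have $y+\epsilon v\in K$ and
\begin{equation}\label{eq:step}
\begin{aligned}
\sigma(y+\epsilon v)&=\sigma-\epsilon^2/(2\sigma)+o(\epsilon^2),\\
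H(y+\epsilon v)&=H(y)+\tfrac12\epsilon^2\langle M_q(y,\sigma)v,v\rangle+o(\epsilon^2),\\
\Omega(\sigma(y+\epsilon v))&=\Omega(\sigma)+\tfrac12\epsilon^2w(\sigma)+o(\epsilon^2).
\end{aligned}
\end{equation}

The set
\[
\{y\in K:\ \sigma(y)\geq\sigma_0,\ |H(y)-q|\leq\Omega(\sigma(y))\}
\]
is compact and contains $0$. Let $y$ be a point of this set at which $\sigma(y)$ is minimal. By \eqref{eq:w} and \eqref{eq:step}, we cannot have $\sigma(y)>\sigma_0$. Hence $\sigma(y)=\sigma_0$, and
\[
|h_q(y,\sigma_0)-q|\leq\Omega(\sigma_0)\leq C\delta\big(\sigma_0^{-1/10}+\bq^2\big)\leq C\delta\bq^2,
\]
because $\sigma_0^{-1/10}\leq\delta^{-1/10}\leq q^2$.

Let $a'$ be a vertex of $K$ nearest to $y$. Then $\|a'-y\|_\infty\leq\delta$ and $|a'-y|\leq\sigma_0$. By unconditionality $h_q(a)=h_q(a')$, so Lemma~\ref{lem:lip} and \eqref{eq:BN} yield
\[
|h_q(a)-h_q(y,\sigma_0)|\leq C(\bq\,\sigma_0+\bq^2\delta)\leq C\delta\bq^2 .\qedhere
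\]
\end{proof}

We can now extend \eqref{eq:LL} to unconditional vectors.

\begin{cor}\label{cor:unc}
Let $X$ be as in Theorem~\ref{thm:unc}, $a\in\R^n$ and $p\geq2$. Then
\[
\Big|\,\Big\|\sum_{i=1}^na_iX_i\Big\|_p-\gamma_p|a|\,\Big|\leq Cp\|a\|_\infty .
\]
If moreover $|a_1|\geq\ldots\geq|a_n|$, then
\[
\Big|\,\Big\|\sum_{i=1}^na_iX_i\Big\|_p-\gamma_p\Big(\sum_{i>p}a_i^2\Big)^{1/2}\Big|\leq C\Big\|\sum_{i\leq p}a_iX_i\Big\|_p .
\]
\end{cor}
\begin{proof}
The first bound follows from Theorem~\ref{thm:unc} and Lemma~\ref{lem:conseq}. For the second, apply the first to $(a_i)_{i>p}$ and use the triangle inequality. It remains to observe that, by Jensen's inequality,
\[
\Big\|\sum_{i\leq p}a_iX_i\Big\|_p\geq\Big\|\sum_{i\leq p}a_i\varepsilon_i\E|X_i|\Big\|_p\geq\frac12\sum_{i\leq p}|a_i|\,\E|X_i|\geq cp\max_{i>p}|a_i| .\qedhere
\]
\end{proof}

\begin{rem}\label{rem:exp}
If the $X_i$ are independent symmetric exponential variables, then $\|\langle a,X\rangle\|_p\geq cp\|a\|_\infty$. Letting $p\to\infty$ in Lemma~\ref{lem:conseq}, we see that $\Delta(a)\geq c\|a\|_\infty$ for every unit vector $a$.
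\end{rem}

\section{Gaussian approximation for arbitrary log-concave vectors}

We now drop the assumption of unconditionality. Let $(B_t)_{0\leq t\leq1}$ be a standard Brownian motion in $\R^n$. By a \emph{control of rank $k$} we mean an adapted process $P=(P_t)$ of orthogonal projections of rank $k$ which is constant on the intervals $[t_i,t_{i+1})$ of a deterministic finite partition of $[0,1)$. We write $J(P)=\int_0^1P_t\,dB_t$. If $P\leq Q$ are controls, then $Q-P$ is a control as well.

\begin{prop}\label{prop:walk}
There is a universal constant $C_2\geq1$ with the following property. Let $\Lambda\subset\R$ be finite and nonempty, and let $m,k$ be integers with $C_2\sum_{q\in\Lambda}\bq^2\leq m\leq k$. For every control $Q$ of rank $k+m$ and every $\eta>0$, there is a control $P\leq Q$ of rank $k$ such that, with probability at least $1-\eta$,
\[
|h_q(J(P))-q\sqrt k|\leq C\bq^2\quad\text{for all }q\in\Lambda .
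\]
\end{prop}
\begin{proof}
For a control $P$ of rank $k$, let $Y_t=k^{-1/2}\int_0^tP_s\,dB_s$ and $\sigma_t=\sqrt{1-t}$. By It\^o's formula, for $t<1$,
\begin{equation}\label{eq:ito}
\begin{aligned}
dh_q(Y_t,\sigma_t)&=k^{-1/2}\langle P_t\nabla h_q(Y_t,\sigma_t),dB_t\rangle+\frac1{2k}\tr\big(P_tM_q(Y_t,\sigma_t)\big)\,dt,\\
d|Y_t|^2&=2k^{-1/2}\langle P_tY_t,dB_t\rangle+dt .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:lip},
\[
|h_q(Y_1)-h_q(Y_t,\sigma_t)|\leq C\bq^2\big(|Y_1-Y_t|+\sigma_t\big),
\]
and $\E|Y_1-Y_t|^2=1-t$. So we can fix $t_*<1$ such that, for every $P$, with probability at least $1-\eta/2$,
\begin{equation}\label{eq:end}
|h_q(Y_1)-h_q(Y_{t_*},\sigma_{t_*})|\leq\bq^2/\sqrt k\quad\text{for all }q\in\Lambda .
\end{equation}

Consider the compact set
\[
D=\{(t,y):\ 0\leq t\leq t_*,\ |y|\leq2,\ |h_q(y,\sigma_t)|\leq2\bq\text{ for all }q\in\Lambda\}.
\]
Take a partition $(t_i)$ which refines the partition of $Q$, and define $P$ step by step. If $(t_i,Y_{t_i})\in D$, then on $[t_i,t_{i+1})$ we let $P$ be the projection onto a $k$-dimensional subspace of
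\[
\operatorname{range}(Q_{t_i})\cap\bigcap_{q\in\Lambda}F_q(Y_{t_i},\sigma_{t_i}),
\]
where $F_q$ is given by Lemma~\ref{lem:main} with $R=2$. This is possible if $C_2$ is large. Otherwise we take any $k$-dimensional subspace of the range of $Q_{t_i}$. The Gram--Schmidt procedure makes these choices measurable.

Let $\tau$ be the first time at which $t=t_*$, or $|Y_t|=2$, or $|h_q(Y_t,\sigma_t)|=2\bq$ for some $q\in\Lambda$. At the points $t_i\leq\tau$, the integrands of the stochastic integrals in \eqref{eq:ito} vanish. At the same points, by Lemmas~\ref{lem:lip} and~\ref{lem:main}, the drift in the first line is at most $C\bq^2k^{-1/2}(1-t_i)^{-11/20}$ in absolute value.

Now let the mesh of the partition tend to zero. Since
\[
\E\max_i\sup_{t_i\leq t\leq t_{i+1}}|Y_t-Y_{t_i}|^4\leq C\sum_i(t_{i+1}-t_i)^2\to0,
\]
and since $\nabla h_q$ and $M_q$ are bounded and uniformly continuous on $D$, the stochastic integrals in \eqref{eq:ito} tend to zero in probability, uniformly on $[0,\tau]$. For the same reason, the bound for the drift holds on the whole of $[0,\tau]$ up to an error which tends to zero uniformly, in probability. The function $(1-t)^{-11/20}$ is integrable on $[0,1]$. Hence for a fine enough partition, with probability at least $1-\eta/2$,
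\[
|Y_t|^2\leq2\quad\text{and}\quad|h_q(Y_t,\sigma_t)-q|\leq C_3\bq^2/\sqrt k\quad\text{for all }t\leq\tau,\ q\in\Lambda .
\]
Here $C_3$ is a universal constant which does not depend on $C_2$.

If $C_2\geq4C_3^2$, then $C_3\bq^2/\sqrt k\leq\bq/2$, and so $\tau=t_*$ on this event. We conclude by \eqref{eq:end} and the identity $h_q(J(P))=\sqrt k\,h_q(Y_1)$.
\end{proof}

\begin{thm}\label{thm:exist}
For every isotropic log-concave vector $X$ in $\R^n$ there is a unit vector $\theta$ with $\Delta(\theta)\leq C/\sqrt n$.
\end{thm}
\begin{proof}
Since $\Delta\leq C$, we may assume that $n$ is large. Let $m=\lfloor n/2\rfloor$, $k=n-m$ and $N=\lfloor c\sqrt n\rfloor$, where $c$ is so small that $7C_2N^2\leq m$. We apply Proposition~\ref{prop:walk} with $Q=I$, $\Lambda=\Lambda_N$ and $\eta=1/2$. It gives a vector $y$, namely a value of $J(P)/\sqrt k$, such that $|h_q(y)-q|\leq C\bq^2/\sqrt n$ for all $q\in\Lambda_N$. By Lemma~\ref{lem:grid}, the same holds for all $q\in\R$. Lemma~\ref{lem:conseq} with $p=2$ shows that $\big||y|-1\big|\leq C/\sqrt n$, so we can take $\theta=y/|y|$.
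\end{proof}

\begin{cor}\label{cor:basis}
For every isotropic log-concave vector $X$ in $\R^n$ there is an orthonormal basis $\theta_1,\ldots,\theta_n$ such that $\Delta(\theta_k)\leq C/\sqrt k$ for all $k$. In particular,
\[
\big|\|\langle\theta_k,X\rangle\|_p-\gamma_p\big|\leq\frac{Cp}{\sqrt k}\quad\text{for all }p\geq1 .
\]
\end{cor}
\begin{proof}
Choose $\theta_n,\theta_{n-1},\ldots,\theta_1$ in turn. At each step, apply Theorem~\ref{thm:exist} to the projection of $X$ onto the orthogonal complement of the vectors already chosen.
\end{proof}

\begin{rem}
If $X$ is uniform on the cube $[-\sqrt3,\sqrt3]^n$, then $|\langle\theta,X\rangle|\leq\sqrt{3n}$ for every unit vector $\theta$. Taking $q=2\sqrt{3n}$, we get $\Delta(\theta)\geq c/\sqrt n$. If $X$ is uniform on a Euclidean ball, a direct computation shows that $\|\langle\theta,X\rangle\|_p/\gamma_p\to1$ as $n\to\infty$ only when $p=o(n)$.
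\end{rem}

\section{Gaussian approximation in random directions}

Proposition~\ref{prop:walk} splits the Gaussian vector $B_1$ into a part with the right quantile and a part driven by a control of small rank. We estimate the second part by halving its rank repeatedly. A similar summation over dyadic dimensions appears in \cite{Mi}.

\begin{thm}\label{thm:most}
Let $X$ be an isotropic log-concave vector in $\R^n$, $n\geq2$, and let $\theta$ be uniformly distributed on the unit sphere. Then, with probability at least $1-n^{-10}$,
\[
\Delta(\theta)\leq\frac{C\log n}{\sqrt n}.
\]
\end{thm}
\begin{proof}
We may assume that $n$ is large and that $\theta=B_1/|B_1|$. Let $N=\lfloor c\sqrt n\rfloor$, fix $q\in\Lambda_N$ and put $p=\bq^2$. Let $m_*$ be the least power of two with $m_*\geq10C_2$, and let $m_0$ be the least power of two with $m_0\geq\max(m_*,C_2p)$. Then $m_0\leq Cp$, and $m_0\leq n/2$ if $c$ is small. Put $m_j=2^{-j}m_0$, and define $s\leq\log_2n$ by $m_s=m_*$. Every application of Proposition~\ref{prop:walk} below is made with $\eta=n^{-13}$.

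We first apply the proposition with $Q=I$, $\Lambda=\{q\}$, $m=m_0$ and $k=n-m_0$. We get a control $P^0$ such that $z_0=J(P^0)$ satisfies, with probability at least $1-\eta$,
\[
|h_q(z_0)-q\sqrt n|\leq Cp+|q|m_0/\sqrt n\leq Cp .
\]

For $j=1,\ldots,s$, the control $I-P^0-\dots-P^{j-1}$ has rank $2m_j$. We apply the proposition to it with $k=m=m_j$ and $\Lambda=\{q_j,-q_j\}$, where $q_j\geq2$ is defined by $2C_2\bq_j^2=m_j$. We get a control $P^j$ such that $z_j=J(P^j)$ satisfies $|h_{\pm q_j}(z_j)|\leq Cm_j$ with probability at least $1-\eta$. On this event Lemma~\ref{lem:onelevel} gives
\[
\|\langle z_j,X\rangle\|_p\leq Cm_j(1+4p/q_j^2)\leq Cp,
\]
where the norm is taken with respect to $X$ only.

The remaining vector $z=B_1-z_0-\dots-z_s$ is the integral of a control of rank $m_*$. By It\^o's formula, $\||z|\|_r\leq\sqrt{rm_*}$ for $r\geq2$. So, with probability at least $1-n^{-12}$,
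\[
\|\langle z,X\rangle\|_p\leq Cp|z|\leq Cp\sqrt{\log n}.
\]

Adding up these bounds and using Lemma~\ref{lem:lip}, we obtain
\[
\Prob\big(|h_q(B_1)-q\sqrt n|>C\bq^2\log n\big)\leq2n^{-12}.
\]
This statement involves only $B_1$, so we can take the union bound over $q\in\Lambda_N$. Moreover, $\big||B_1|-\sqrt n\big|\leq C\sqrt{\log n}$ with probability at least $1-n^{-12}$. Thus, with probability at least $1-n^{-10}$,
\[
|h_q(\theta)-q|\leq C\bq^2\,\frac{\log n}{\sqrt n}\quad\text{for all }q\in\Lambda_N ,
\]
and Lemma~\ref{lem:grid} completes the proof.
\end{proof}

\begin{rem}
For most directions, $\|\theta\|_\infty$ is of order $\sqrt{\log n/n}$. By Remark~\ref{rem:exp}, the factor $\log n$ in Theorem~\ref{thm:most} therefore cannot be replaced by $o(\sqrt{\log n})$. We do not know whether it can be replaced by $\sqrt{\log n}$. By Theorem~\ref{thm:unc}, it can if $X$ is unconditional.
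\end{rem}

\begin{thebibliography}{99}

\bibitem{Ba} N. Bansal, \emph{Constructive algorithms for discrepancy minimization}, Proc. 51st IEEE Symposium on Foundations of Computer Science (2010), 3--10.

\bibitem{B96} S. G. Bobkov, \emph{Extremal properties of half-spaces for log-concave distributions}, Ann. Probab. 24 (1996), 35--48.

\bibitem{B99} S. G. Bobkov, \emph{Isoperimetric and analytic inequalities for log-concave probability measures}, Ann. Probab. 27 (1999), 1903--1921.

\bibitem{BCG} S. G. Bobkov, G. P. Chistyakov and F. G\"otze, \emph{Normal approximation for weighted sums under a second-order correlation condition}, Ann. Probab. 48 (2020), 1202--1219.

\bibitem{BN} S. G. Bobkov and F. L. Nazarov, \emph{On convex bodies and log-concave probability measures with unconditional basis}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1807, Springer, 2003, 53--69.

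\bibitem{BL} H. J. Brascamp and E. H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. 22 (1976), 366--389.

\bibitem{CW} A. Carbery and J. Wright, \emph{Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$}, Math. Res. Lett. 8 (2001), 233--248.

\bibitem{EK08} R. Eldan and B. Klartag, \emph{Pointwise estimates for marginals of convex bodies}, J. Funct. Anal. 254 (2008), 2275--2293.

\bibitem{EK11} R. Eldan and B. Klartag, \emph{Approximately Gaussian marginals and the hyperplane conjecture}, Contemp. Math. 545, Amer. Math. Soc., 2011, 55--68.

\bibitem{JSW} B.-Y. Jing, Q.-M. Shao and Q. Wang, \emph{Self-normalized Cram\'er-type large deviations for independent random variables}, Ann. Probab. 31 (2003), 2167--2215.

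\bibitem{K07} B. Klartag, \emph{A central limit theorem for convex sets}, Invent. Math. 168 (2007), 91--131.

\bibitem{K09} B. Klartag, \emph{A Berry--Esseen type inequality for convex bodies with an unconditional basis}, Probab. Theory Related Fields 145 (2009), 1--33.

\bibitem{K26} B. Klartag, \emph{Revisiting the Bobkov--Chistyakov--G\"otze theorem on approximately Gaussian marginals}, arXiv:2610.16740.

\bibitem{KL} B. Klartag and J. Lehec, \emph{Thin-shell bounds via parallel coupling}, arXiv:2507.15495.

\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, \emph{An approximation of partial sums of independent RV's, and the sample DF. I}, Z. Wahrsch. Verw. Gebiete 32 (1975), 111--131.

\bibitem{L09} R. Lata\l a, \emph{Gaussian approximation of moments of sums of independent symmetric random variables with logarithmically concave tails}, High Dimensional Probability V, IMS Collections 5, 2009, 37--42.

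\bibitem{L12} R. Lata\l a, \emph{Moments of unconditional logarithmically concave vectors}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2050, Springer, 2012, 301--315.

\bibitem{LeMi} B. Letwin and D. Mikulincer, \emph{Dimension-free Gaussian tail estimates for linear functionals on convex bodies}, arXiv:2605.10939.

\bibitem{Lis} M. Lis, \emph{Gaussian approximation of moments of sums of independent random variables}, arXiv:1505.04450.

\bibitem{LS} L. Lov\'asz and M. Simonovits, \emph{Random walks in a convex body and an improved volume algorithm}, Random Structures Algorithms 4 (1993), 359--412.

\bibitem{LoMe} S. Lovett and R. Meka, \emph{Constructive discrepancy minimization by walking on the edges}, SIAM J. Comput. 44 (2015), 1573--1582.

\bibitem{Mi} E. Milman, \emph{On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies}, Int. Math. Res. Not. (2015), 3408--3423.

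\bibitem{Pa} G. Paouris, \emph{Concentration of mass on convex bodies}, Geom. Funct. Anal. 16 (2006), 1021--1049.

\bibitem{So} S. Sodin, \emph{Tail-sensitive Gaussian asymptotics for marginals of concentrated measures in high dimension}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1910, Springer, 2007, 271--295.

\end{thebibliography}

\end{document}
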